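# Useless oracles in query learning and Gold-style learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

An oracle is *useless* for a model of learning if access to it makes no further class learnable. Lange and Zilles proved that the halting problem $K$ is useless for learning indexable classes with restricted superset queries about r. e. languages, and likewise with restricted disjointness queries. We ask which other oracles are useless, and whether the two kinds of queries agree on this.

We characterise the useless oracles for both models, and for queries about uniformly recursive languages, by a condition which does not mention learning. The same condition determines when one oracle is at least as helpful as another. Up to the second jump the two kinds of queries agree: an oracle is useless iff it is recursive in $G\oplus K$ for some 2-generic set $G$. One jump higher they disagree. A 2-random oracle is useless for disjointness queries iff it is weakly 3-random, and for superset queries iff it is weakly 4-random. We derive corresponding results for conservative inference and learning in the limit. Finally, we give an explicit class which a 1-random oracle makes conservatively learnable iff the oracle is not 2-random.

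*Key words:* Inductive inference, query learning, oracles, algorithmic randomness, recursion theory

## 1 Introduction

A learner may fail because its data do not determine the target, or because it cannot carry out the computation which would reveal the target. Oracles remove obstacles of the second kind. Finding out which oracles remove none at all is therefore a way of describing these obstacles.

We consider indexable classes of languages in Gold's [8] model of learning from positive examples and in Angluin's [2] model of learning from queries. Lange and Zilles [12] established close connections between the two. Queries about uniformly recursive languages match conservative inference. Disjointness queries about r. e. languages match learning in the limit. Superset queries about r. e. languages yield a type strictly between learning in the limit and behaviourally correct learning. Jain, Lange, and Zilles [9] continued the comparison for arbitrary classes of r. e. languages.

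Although the two kinds of r. e. queries differ in power, they react alike to the oracles examined in [12]. The halting problem $K$ helps neither, and the totality problem $\mathit{Tot}$ lifts both to behaviourally correct learning [12, Theorems 13 and 14]. The reason why $K$ does not help is that the learner can extract it from the teacher. Are there useless oracles which the teacher cannot supply? If so, which are they, and are they the same for both kinds of queries?

For learning arbitrary classes of recursive functions in the limit, the useless oracles were determined by Slaman and Solovay [15]. They are the recursive sets and the sets of 1-generic degree below $K$; see also [7,11]. For indexable classes, Stephan [16] showed that $K$ lifts conservative inference to learning in the limit. Meyer [13] showed that each Turing degree below $K$ is the exact requirement of some proper conservative learning problem. To our knowledge, the useless oracles have not been determined for the query models of [12].

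Section 3 determines them in terms of effectively open and closed sets of oracles. We then evaluate this condition in two natural ranges. Below $\mathit{Tot}$, the two kinds of r. e. queries have the same useless oracles, and genericity describes them (Section 4). Among random oracles they do not, and the two thresholds are consecutive levels of the weak randomness hierarchy (Section 5). The nearest relative of these thresholds is the theorem of Downey, Nies, Weber, and Yu, and of Hirschfeldt and Miller, that a 1-random set is weakly 2-random iff it computes no non-recursive r. e. set, see [6]. Section 6 returns to Gold-style learning.

## 2 Preliminaries and basic results

### 2.1 Notations

We follow the notation of [12]. Languages are subsets of $\Sigma^*=\{\omega_0,\omega_1,\dots\}$, where $a,b\in\Sigma$. Target languages are non-empty. A class $\mathcal C$ is *indexable* if it consists of the members of a uniformly recursive family $(L_i)_{i\in\mathbb N}$, called an *indexing*. The symbol $\subset$ denotes proper inclusion.

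Let $\varphi$ be a Gödel numbering and $(W_i)_{i\in\mathbb N}$ the associated numbering of the r. e. languages. Put $K=\{i\mid\varphi_i(i)\text{ is defined}\}$ and $\mathit{Tot}=\{i\mid\varphi_i\text{ is total}\}$. We write $A'$ for the jump of $A$, so that $\mathit{Tot}\equiv_T K'$. The $K$-r. e. sets are the $\Sigma_2$ sets, and the $\mathit{Tot}$-r. e. sets are the $\Sigma_3$ sets.

Oracles are identified with points of $2^{\mathbb N}$, which carries the uniform measure $\mu$. The prefix of $A$ of length $n$ is $A{\upharpoonright}n$. For a binary string $\sigma$, let $[\sigma]$ be the set of oracles extending $\sigma$. A *clopen* set is a finite union of sets $[\sigma]$ and is given by a finite list of strings. A set is *$Y$-open* if it is the union of the sets $[\sigma]$ over a $Y$-r. e. set of strings, and its complement is then *$Y$-closed*. By compactness, the relation $Q\subseteq U$ is uniformly $Y$-r. e. for clopen $Q$ and $Y$-open $U$.

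### 2.2 Generic and random oracles

The following notions and facts can be found in [6]. A set $G$ is *2-generic* if, for each $K$-r. e. set $T$ of strings, some prefix of $G$ either belongs to $T$ or has no extension in $T$.

A *$Z$-test* is a sequence of uniformly $Z$-open sets $O_j$ with $\mu(O_j)\le 2^{-j}$. An oracle is *$Z$-random* if it lies in the intersection of no $Z$-test. For $Z=\emptyset,K,\mathit{Tot}$ one speaks of *1-random*, *2-random*, and *3-random* oracles, respectively.

An oracle is *weakly 3-random* if it lies in no null set of the form $\bigcap_kU_k$ with uniformly $K$-open sets $U_k$. Using $\mathit{Tot}$-open sets instead defines *weakly 4-random* oracles. Equivalently, these oracles avoid all null $\Pi^0_3$ classes and all null $\Pi^0_4$ classes, respectively. The following implications are strict:

$$\text{weakly 4-random}\Rightarrow\text{3-random}\Rightarrow\text{weakly 3-random}\Rightarrow\text{2-random}\Rightarrow\text{1-random}.$$

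### 2.3 Learning with oracles

A query learner uses a hypothesis space $(H_j)_{j\in\mathbb N}$. Given a target $L$, a *restricted superset query* $j$ asks whether $L\subseteq H_j$, and a *restricted disjointness query* $j$ asks whether $L\cap H_j=\emptyset$. The answer is 'yes' or 'no'. The learner learns $\mathcal C$ if, for each target $L\in\mathcal C$, it halts after finitely many queries with an index of $L$.

By $rSupQ_{\rm rec}[A]$ and $rSupQ_{\rm r.e.}[A]$ we denote the collections of indexable classes learnable with superset queries by a machine with oracle $A$, in some uniformly recursive or uniformly r. e. hypothesis space, respectively. The types $rDisQ_{\rm rec}[A]$ and $rDisQ_{\rm r.e.}[A]$ refer to disjointness queries. An empty oracle is omitted. Every uniformly r. e. space may be replaced by $(W_i)_{i\in\mathbb N}$.

A Gold-style learner reads a *text*, that is, an enumeration of the target. It has to converge to a correct index on every text for every language in $\mathcal C$. It is *conservative* if it abandons a hypothesis only after reading a word outside the hypothesised language. With oracle $A$ and uniformly recursive hypothesis spaces, this defines $LimTxt_{\rm rec}[A]$ and $ConsvTxt_{\rm rec}[A]$.

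**Definition 1** *An oracle $A$ is* useless *for a learning type $I$ iff $I[A]=I$.*

A disjointness query is a superset query for the complement. In particular, $rDisQ_{\rm rec}[A]=rSupQ_{\rm rec}[A]$. Three query types remain, and in each of them a query asks whether $L\subseteq V$ for some *test set* $V$. We attach two oracles $Y$ and $Z$ to each type.

| type $I$ | test sets | $Y$ | $Z$ |
|---|---|---|---|
| $rSupQ_{\rm rec}$ | members of a uniformly recursive family | $K$ | $\emptyset$ |
| $rDisQ_{\rm r.e.}$ | complements of the sets $W_j$ | $K$ | $K$ |
| $rSupQ_{\rm r.e.}$ | the sets $W_j$ | $\mathit{Tot}$ | $K$ |

From now on, $I$, $Y$, and $Z$ refer to one row of this table. Test sets are given by their indices. Thus $Z$ decides whether a word belongs to $V$, and $Y$ decides whether $L_i\subseteq V$.

In the first row the family may depend on the target class. We tacitly enlarge it by the finite languages, the cofinite languages, and all finite intersections, with computable indices. In the other rows such indices are available anyway.

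**Definition 2** *A* certificate *is a pair $(D,V)$ consisting of a finite language and a test set. A language $L$* fits *it iff $D\subseteq L\subseteq V$. The certificate is* sound *for $\mathcal C$ iff every $L\in\mathcal C$ which fits it equals $V$. A set of certificates is* sound *iff all its members are, and* complete *iff every $L\in\mathcal C$ fits one of them.*

Note that a sound certificate stays sound when $D$ is enlarged or $V$ is diminished. The next lemma puts the simulations of [12] into a form suitable for arbitrary oracles.

**Lemma 3** *An indexable class $\mathcal C$ belongs to $I[A]$ iff it has a sound and complete $(A\oplus Z)$-r. e. set of certificates.*

*Proof.* Fix an indexing $(L_i)_{i\in\mathbb N}$ of $\mathcal C$.

First, let $S$ be such a set and $L\in\mathcal C$ the target. The learner can decide whether $w\in L$ by using the test set $\Sigma^*\setminus\{w\}$. If $Z=K$, it can also decide whether $n\in K$, by querying the r. e. language which is $\Sigma^*$ for $n\in K$ and empty otherwise. So it can enumerate $S$ until it finds a certificate $(D,V)$ which $L$ fits. Then $V=L$. A superset query learner outputs the index of $V$. A disjointness query learner uses $K$ to find some $i$ such that $L_i$ fits $(D,V)$, and outputs an r. e. index of $L_i=V$.

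Second, let $M$ learn $\mathcal C$ with oracle $A$. Consider any finite run of $M$, with arbitrary answers, which ends in a hypothesis $H$. Let $V$ be the intersection of the test sets answered with 'yes'. Form $D$ by choosing a word outside each test set answered with 'no'. The set of all triples $(D,V,H)$ obtainable in this way is $(A\oplus Z)$-r. e. Any $L\in\mathcal C$ fitting $(D,V)$ produces the given run, and hence equals $H$. Every $L\in\mathcal C$ fits a pair obtained from its own run.

For superset queries, enumerate the certificate $(D,V\cap H)$. For disjointness queries, search with $K$ for an $i$ such that $L_i$ fits $(D,V)$, and enumerate $(D,L_i)$ if one is found. In both cases the resulting set is sound and complete. □

## 3 A characterisation of the useless oracles

Suppose we run a procedure enumerating certificates with a variable oracle. Soundness is then a closed condition on the oracle, whereas success on a particular language is an open condition. This suggests the following notions.

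**Definition 4** *A* $Y$-frame around $A$ *consists of a $K$-closed set $P$ and uniformly $Y$-open sets $U_0,U_1,\dots$ such that $A\in P\cap\bigcap_kU_k$. A* selector *for the frame is a collection $\mathcal F$ of clopen sets such that*

*(1) every member of $\mathcal F$ intersects $P$,*

*(2) every $U_k$ includes a member of $\mathcal F$.*

The sets $[A{\upharpoonright}n]$ always form a selector. What matters is whether a selector can be enumerated without knowing $A$.

**Theorem 5** *For all oracles $A$ and $B$, $I[A]\subseteq I[B]$ iff every $Y$-frame around $A$ has a $(B\oplus Z)$-r. e. selector.*

*Proof.* First, assume the condition on frames. Let $\mathcal C\in I[A]$ have the indexing $(L_i)_{i\in\mathbb N}$. Lemma 3 yields a procedure which enumerates a set $S^X$ of certificates from any oracle $X\oplus Z$, such that $S^A$ is sound and complete. Put

$$P=\{X\mid S^X\text{ is sound}\},\qquad U_i=\{X\mid L_i\text{ fits a member of }S^X\}.$$

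All these sets contain $A$, and the sets $U_i$ are uniformly $Y$-open. We verify two claims:

(A) The procedure can be chosen such that $P$ is $K$-closed.

(B) If this frame has a $(B\oplus Z)$-r. e. selector, then $\mathcal C\in I[B]$.

*ad (A).* It suffices that unsoundness is a $\Sigma_2$ property of the certificates enumerated. A certificate $(D,V)$ is unsound iff there are $i$ and $w$ with $D\subseteq L_i\subseteq V$ and $w\in V\setminus L_i$. In the first two rows of the table this is $\Sigma_2$.

For $rSupQ_{\rm r.e.}$ the formula is only $\Sigma_3$, so we modify the procedure. Given $(D,V)$ and $i$, consider the statement

$$D\subseteq L_i\subseteq V,\ \text{ and no }j\text{ satisfies }D\subseteq L_j\subset L_i.\tag{$*$}$$

It is $\Pi_2$, so we can compute an $e$ such that $(*)$ holds iff $\varphi_e$ is total. Replace $(D,V)$ by all the certificates $(D,V_i)$, $i\in\mathbb N$, where

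$$V_i=V\cap L_i\cap\{\omega_x\mid\varphi_e(0),\dots,\varphi_e(x)\text{ are defined}\}.$$

The set $S^A$ stays sound because $V_i\subseteq V$. It stays complete because, if $L_i$ fits a sound certificate $(D,V)$, then $(*)$ holds and $V_i=L_i$.

Now let $(D,V)$ be arbitrary. If $(*)$ holds, then $(D,V_i)=(D,L_i)$ is sound. If $(*)$ fails, then $V_i$ is finite. In either case $(D,V_i)$ is unsound iff there are a finite language $E$ and an index $j$ with $L_j=E$ and $D\subseteq E\subset V_i$. This is $\Sigma_2$.

*ad (B).* Let $\mathcal F$ be the selector. Search for all $Q\in\mathcal F$ and all finite lists $(D_1,V_1),\dots,(D_r,V_r)$ such that, for every $X\in Q$, some entry of the list belongs to $S^X$. For given $Q$, this condition is $Z$-r. e. by compactness. For each list found, enumerate

$$(D_1\cup\dots\cup D_r,\ V_1\cap\dots\cap V_r).$$

Since $Q$ intersects $P$, one entry of the list is sound. Hence so is the new certificate.

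Given $i$, choose $Q\in\mathcal F$ with $Q\subseteq U_i$. By compactness, there is a list for $Q$ all of whose entries $L_i$ fits. Then $L_i$ fits the resulting certificate. Thus we have enumerated a sound and complete set from $B\oplus Z$, and Lemma 3 gives (B).

Second, assume $I[A]\subseteq I[B]$, and let $P,U_0,U_1,\dots$ be any $Y$-frame around $A$. We turn the frame into an indexable class.

There are a recursive sequence of strings $\sigma_m$ and initial segments $R_{k,m}$ of $\mathbb N$ such that

$$U_k=\bigcup\{[\sigma_m]\mid R_{k,m}=\mathbb N\},$$

where the sets $R_{k,m}$ are uniformly recursive if $Y=K$ and uniformly r. e. if $Y=\mathit{Tot}$. Indeed, express '$\sigma$ is enumerated into $U_k$' as $\exists y\,\forall t\,\rho(k,\sigma,y,t)$, with $\rho$ recursive or r. e., respectively. If $m$ codes $(\sigma,y)$, put $\sigma_m=\sigma$ and $R_{k,m}=\{x\mid\forall t\le x\ \rho(k,\sigma,y,t)\}$.

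For $k\in\mathbb N$ and $n<x$ define

$$Q_{k,n,x}=\bigcup\{[\sigma_m]\mid m<n,\ x\in R_{k,m}\},\qquad F_{k,n,x}=\{a^kb^z\mid z<n\}\cup\{a^kb^x\}.$$

The clopen set $Q_{k,n,x}$ can be computed from $Z$. For fixed $k$ and $n$, it is included in $U_k$ for all sufficiently large $x$.

Call $(k,n,x)$ *void* if $Q_{k,n,x}\cap P=\emptyset$. This property is $K$-r. e., so it has the form $\exists y\,\forall t\,\theta(k,n,x,y,t)$ with $\theta$ recursive. Let $\mathcal C$ consist of all languages $L^*_k=\{a^kb^z\mid z\in\mathbb N\}$ and, for $n<x$, all languages

$$L_{k,n,x,y}=\begin{cases}F_{k,n,x}, &\text{if }\theta(k,n,x,y,t)\text{ holds for all }t,\\ F_{k,n,x}\cup\{ba^{t+1}\}, &\text{if }t\text{ is least such that }\theta(k,n,x,y,t)\text{ fails.}\end{cases}$$

Membership in these languages is uniformly decidable, so $\mathcal C$ is indexable. The proper subsets of $L^*_k$ in $\mathcal C$ are exactly the languages $F_{k,n,x}$ for void triples. Two claims complete the proof:

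(C) $\mathcal C\in I[A]$.

(D) If $\mathcal C\in I[B]$, then the frame has a $(B\oplus Z)$-r. e. selector.

*ad (C).* Enumerate $(E,E)$ for every finite language $E$. These certificates are sound and cover the finite members of $\mathcal C$. Moreover, for all $k$ and all $m$ with $A\in[\sigma_m]$, enumerate

$$\big(\{a^kb^z\mid z\le m\},\ \{a^kb^x\mid x\in R_{k,m}\}\big).$$

The second components are test sets of the required kind. Since $A\in U_k$, the language $L^*_k$ fits one of these certificates.

If such a certificate were unsound, then $F_{k,n,x}$ would fit it for some void triple $(k,n,x)$. As $a^kb^n\notin F_{k,n,x}$, this gives $m<n$. It also gives $x\in R_{k,m}$. Hence $A\in Q_{k,n,x}\cap P$, a contradiction. So Lemma 3 applies.

*ad (D).* Let $S$ be a sound and complete $(B\oplus Z)$-r. e. set of certificates for $\mathcal C$. Put $Q_{k,n,x}$ into $\mathcal F$ whenever some $(D,V)\in S$ satisfies

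$$D\subseteq F_{k,n,x}\quad\text{and}\quad F_{k,n,x}\cup\{a^kb^n\}\subseteq V.$$

Then $\mathcal F$ is $(B\oplus Z)$-r. e. For each triple used, soundness implies $F_{k,n,x}\notin\mathcal C$. So the triple is not void, and $Q_{k,n,x}$ intersects $P$.

Given $k$, take $(D,V)\in S$ which $L^*_k$ fits, and take $n$ with $D\subseteq\{a^kb^z\mid z<n\}$. Then $Q_{k,n,x}\in\mathcal F$ for all $x>n$. For large $x$ this set is included in $U_k$. Hence $\mathcal F$ is a selector. □

Taking $B=\emptyset$ and comparing the rows of the table, we obtain the desired characterisation.

**Corollary 6** *An oracle $A$ is useless for $I$ iff every $Y$-frame around $A$ has a $Z$-r. e. selector. In particular, an oracle which is useless for $rSupQ_{\rm rec}$ or for $rSupQ_{\rm r.e.}$ is useless for $rDisQ_{\rm r.e.}$.*

For example, let $A\le_TK$. Then $P=\{A\}$ and $U_k=[A{\upharpoonright}k]$ form a $K$-frame, and every enumeration of a selector computes $A$. So for such $A$ we have $rSupQ_{\rm rec}[A]\subseteq rSupQ_{\rm rec}[B]$ iff $A\le_TB$. This parallels Meyer's result [13] on proper conservative learning.

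## 4 Oracles below *Tot*

Since $\mathit{Tot}$ already gives query learners their maximal power [12], the oracles recursive in it are of particular interest. Throughout this range, the two kinds of r. e. queries have the same useless oracles.

**Theorem 7** *For $A\le_T\mathit{Tot}$ the following are equivalent:*

*(1) $A$ is useless for $rSupQ_{\rm r.e.}$.*

*(2) $A$ is useless for $rDisQ_{\rm r.e.}$.*

*(3) $A\le_TG\oplus K$ for some 2-generic set $G$.*

We postpone the proof in order to restate (3). Call $A$ *loose* if, for every $K$-closed set $P$ containing $A$, there is a $K$-r. e. set $T$ of strings such that $T$ contains all prefixes of $A$ and $[\tau]\cap P\ne\emptyset$ for all $\tau\in T$.

The next lemma is Chong and Downey's [4] criterion for being recursive in a 1-generic set, reworded and relativised to $K$. We include a proof of the version needed here.

**Lemma 8** *An oracle $A$ is loose iff $A\le_TG\oplus K$ for some 2-generic set $G$.*

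*Proof.* First, let $A\le_TG\oplus K$ with $G$ 2-generic. There is a monotone $K$-recursive map $\Gamma$ on strings with $A=\bigcup_n\Gamma(G{\upharpoonright}n)$. Let $P$ be $K$-closed with $A\in P$. The $K$-r. e. set $\{g\mid[\Gamma(g)]\cap P=\emptyset\}$ contains no prefix of $G$. So it contains no extension of some prefix $g_0$ of $G$. Let $T$ consist of all prefixes of the strings $\Gamma(g)$ with $g$ extending $g_0$. This set is as required.

Second, let $A$ be loose. Let $T_0,T_1,\dots$ be the standard list of $K$-r. e. sets of strings, and let $T_{e,s}$ be the part of $T_e$ enumerated within $s$ steps.

We define a $K$-recursive machine reading binary strings. It maintains an output string, initially empty. Each index $e$ may become *claimed*, and may carry one of the sets $T_d$ as its *guard*. Initially there are no claims and no guards. The input is read in blocks $0^c1$, where $c$ codes one of the following instructions.

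- *Guard* $(e,d)$: if $e$ is unclaimed and has no guard, make $T_d$ its guard.
- *Extend* $(\tau,s)$: if $\tau$ extends the output and $\tau\in T_{d,s}$ for every current guard $T_d$, change the output to $\tau$.
- *Claim* $(e,s)$: if $e$ is unclaimed and some prefix of the preceding input lies in $T_{e,s}$, declare $e$ claimed and remove the guards of all indices $\ge e$.

Let $\Gamma(g)$ be the output after reading $g$. We construct a chain of strings $g_e$, each consisting of complete blocks, such that after reading $g_e$:

(a) the output is a prefix of $A$ of length at least $e$;

(b) each $i<e$ either is claimed, or has a guard and is claimed along no extension of $g_e$;

(c) only indices below $e$ have guards, and each guard contains all prefixes of $A$.

Let $g_0$ be empty, and suppose $g_e$ is given. By (b), neither the claims nor the guards of indices below $e$ can change along any extension of $g_e$. If $e$ is already claimed, put $g=g_e$. Otherwise, let $N$ be the $K$-r. e. set of all $\Gamma(h)$ such that $h$ extends $g_e$ and ends with a block successfully claiming $e$.

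- If $N$ contains a prefix of $A$, let $g$ be a corresponding string $h$. Its last block removes all guards of indices $\ge e$.
- Otherwise, $A$ lies in the $K$-closed set $2^{\mathbb N}\setminus\bigcup_{\nu\in N}[\nu]$. Since $A$ is loose, some $T_d$ contains all prefixes of $A$ and is disjoint from $N$. Obtain $g$ by appending *Guard* $(e,d)$ to $g_e$. Along any extension of $g$, this guard stays in force until $e$ is claimed, and so the output stays in $T_d$. At a successful claim of $e$ the output would belong to $N$. Hence no such claim occurs.

In each case all guards after $g$ contain all prefixes of $A$. Append an instruction *Extend* with a longer prefix of $A$ and a sufficiently large $s$. This gives $g_{e+1}$.

Let $G=\bigcup_eg_e$. By (a), $A\le_TG\oplus K$. If $e$ is claimed along $G$, then $G$ has a prefix in $T_e$. If not, then no extension of $g_{e+1}$ lies in $T_e$. Otherwise we could complete the last block of that extension and then claim $e$, contrary to (b). Thus $G$ is 2-generic. □

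*Proof of Theorem 7.* Assume (3), so that $A$ is loose. For any frame around $A$, choose $T$ for its closed set $P$. Then $\{[\tau]\mid\tau\in T\}$ is a $K$-r. e. selector, and Corollary 6 yields (1). The same corollary shows that (1) implies (2).

Assume (2). By the limit lemma, $A$ is the pointwise limit of a uniformly $K$-recursive sequence $(A_s)_{s\in\mathbb N}$. The sets

$$U_k=\bigcup_{s\ge k}[A_s{\upharpoonright}k]$$

are uniformly $K$-open and contain $A$. For each $n$, we have $U_k\subseteq[A{\upharpoonright}n]$ for all sufficiently large $k$.

Given a $K$-closed set $P$ containing $A$, take a $K$-r. e. selector $\mathcal F$ for $P,U_0,U_1,\dots$. Let $T$ be the set of all $\tau$ such that $[\tau]$ includes a member of $\mathcal F$. Then $T$ is $K$-r. e. and contains every prefix of $A$, and $[\tau]$ intersects $P$ for every $\tau\in T$. So $A$ is loose, and Lemma 8 gives (3). □

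There are 2-generic sets below $\mathit{Tot}$, and none of them is recursive in $K$. So the useless oracles extend properly beyond those covered by [12, Theorem 14].

On the other hand, a useless $K$-r. e. oracle $A$ is recursive in $K$. To see this, apply looseness to $P=\{X\mid A\subseteq X\}$. Then $n\notin A$ iff $\tau(n)=0$ for some $\tau\in T$, so the complement of $A$ is $K$-r. e. as well.

## 5 The grading of random oracles

The bound $A\le_T\mathit{Tot}$ was needed only for the implication from (2) to (3) in Theorem 7. We now show that without it even (1) and (2) come apart. This follows by determining exactly how random an oracle must be in order to be useless.

**Theorem 9**

*(1) A 1-random oracle is useless for $rSupQ_{\rm rec}$ iff it is weakly 3-random.*

*(2) A 2-random oracle is useless for $rDisQ_{\rm r.e.}$ iff it is weakly 3-random.*

*(3) A 2-random oracle is useless for $rSupQ_{\rm r.e.}$ iff it is weakly 4-random.*

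*Proof.* All three statements say that a $Z$-random oracle $A$ is useless for $I$ iff it lies in no null intersection of uniformly $Y$-open sets.

First, suppose $A$ lies in no such intersection. We use a majority argument in the manner of de Leeuw et al. [5]. Let $P,U_0,U_1,\dots$ be a $Y$-frame around $A$. The set $P$ is the intersection of a $K$-recursive sequence of clopen sets. So $E=P\cap\bigcap_kU_k$ is an intersection of uniformly $Y$-open sets, and therefore $\mu(E)>0$.

By Lebesgue's density theorem, there is a string $\sigma$ with $\mu(E\cap[\sigma])>\frac12\mu([\sigma])$. Let $\mathcal F$ be the recursive collection of all clopen $Q\subseteq[\sigma]$ with $\mu(Q)>\frac12\mu([\sigma])$. Each such $Q$ intersects $E$ and hence $P$. Each $U_k\cap[\sigma]$ is open and has measure above $\frac12\mu([\sigma])$, so it includes a member of $\mathcal F$. By Corollary 6, $A$ is useless.

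Second, suppose $A$ lies in a null set $\bigcap_kU_k$, where the sets $U_k$ are uniformly $Y$-open. Passing to finite intersections, we may assume $\mu(U_k)\to0$. We use an argument going back to Kučera [10]. List all $Z$-tests effectively as $(O^e_j)_{j\in\mathbb N}$, $e\in\mathbb N$. The sets $O_c=\bigcup_eO^e_{e+c+1}$ form a $Z$-test, so $A\notin O_c$ for some $c$. Let $P$ be the complement of $O_c$. As $Z\le_TK$, the sets $P,U_0,U_1,\dots$ form a $Y$-frame around $A$.

Assume this frame has a $Z$-r. e. selector. Since $\mu(U_k)\to0$, the selector has members of arbitrarily small measure. Let $Q_j$ be the first member enumerated with $\mu(Q_j)\le2^{-j}$. Then $(Q_j)_{j\in\mathbb N}$ is a $Z$-test, say the $e$-th one. Hence $Q_{e+c+1}\subseteq O_c$, although $Q_{e+c+1}$ has to intersect $P$. This contradiction and Corollary 6 show that $A$ is not useless. □

**Corollary 10** *Some oracle $A\le_T\mathit{Tot}'$ is useless for $rDisQ_{\rm r.e.}$ and for $rSupQ_{\rm rec}$, but not for $rSupQ_{\rm r.e.}$.*

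*Proof.* Take a 3-random set $A\le_T\mathit{Tot}'$, such as the halting probability relative to $\mathit{Tot}$. It is weakly 3-random. Construct the sets $U_k$ from the proof of Theorem 7, using a $\mathit{Tot}$-recursive approximation of $A$. They are uniformly $\mathit{Tot}$-open with intersection $\{A\}$, so $A$ is not weakly 4-random. Now apply Theorem 9. □

Conversely, $K$ is useless for both r. e. types but not for $rSupQ_{\rm rec}$, see [12]. So the two implications in Corollary 6 are the only ones between the three notions of uselessness.

## 6 Analogues in Gold-style learning

Our results transfer to learning from text, once we know how the equivalences of [12] behave under an arbitrary oracle.

**Lemma 11** *For every oracle $A$:*

*(1) $ConsvTxt_{\rm rec}[A]=rSupQ_{\rm rec}[A]$.*

*(2) $LimTxt_{\rm rec}[A]=rDisQ_{\rm r.e.}[A']$.*

*Proof. ad (1).* Let $M$ learn $\mathcal C$ conservatively with oracle $A$. Whenever $M$ outputs a hypothesis $H$ on a finite sequence with content $D$, enumerate $(D,H)$. If $L\in\mathcal C$ fits this certificate, then $M$ keeps $H$ on every text for $L$ extending that sequence, so $H=L$. The set enumerated is thus sound, and it is clearly complete.

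Conversely, let $S$ be a sound and complete $A$-r. e. set of certificates. Define a learner which keeps its hypothesis as long as this includes all data. When it needs a new hypothesis after $n$ examples, it runs the enumeration of $S$ for $n$ steps. It outputs $V$ for the first certificate $(D,V)$ which the set of data fits, and $\emptyset$ if there is none.

This learner is conservative. By soundness, each wrong hypothesis omits a word of the target and is eventually refuted. From some point on, the first certificate which the data fit is the first one which the target fits. So the learner converges to a correct hypothesis. Lemma 3 now gives (1).

*ad (2).* A *telltale* for $L\in\mathcal C$ is a finite $D\subseteq L$ such that no $L'\in\mathcal C$ satisfies $D\subseteq L'\subset L$. Angluin's theorem [1], relativised to $A$, states that $\mathcal C\in LimTxt_{\rm rec}[A]$ iff some indexing $(L_i)_{i\in\mathbb N}$ of $\mathcal C$ has uniformly $A$-r. e. telltales $D_i$. Given such telltales, $A'$ computes them as finite lists, and the certificates $(D_i,L_i)$ form a sound and complete set.

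Conversely, let a sound and complete $A'$-r. e. set of certificates for $rDisQ_{\rm r.e.}$ be given. For each $i$, the oracle $A'$ finds a member which $L_i$ fits. Its first component is a telltale for $L_i$. By the limit lemma, the code of this telltale has an $A$-recursive approximation, uniformly in $i$. Enumerate all words of $L_i$ occurring in any of the approximating sets. The result is a finite superset of the telltale within $L_i$, and hence again a telltale. Lemma 3 gives (2). □

Thus Theorem 5 also describes the ordering of oracles for both Gold-style types. In particular, $A$ is useless for $LimTxt_{\rm rec}$ iff $A'$ is useless for $rDisQ_{\rm r.e.}$.

Every 2-random $A$ satisfies $A'\equiv_TA\oplus K$, see [6], and Lemma 3 gives $rDisQ_{\rm r.e.}[A\oplus K]=rDisQ_{\rm r.e.}[A]$. So Theorem 9 has the following consequence.

**Theorem 12**

*(1) A 1-random oracle is useless for $ConsvTxt_{\rm rec}$ iff it is weakly 3-random.*

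*(2) A 2-random oracle is useless for $LimTxt_{\rm rec}$ iff it is weakly 3-random.*

The classes behind these results depend on a frame. We close with one fixed class, simple to write down, whose learnability detects 2-randomness. Put $E_{k,x}=\{a^kb^z\mid z\le x\}$ and

$$\mathcal C_{\rm ran}=\{L^*_k\mid k\in\mathbb N\}\cup\{E_{k,\varphi_k(k)}\mid k\in K\}.$$

An enumeration of $K$ yields an indexing of this class.

**Theorem 13** *Let $A$ be 1-random. Then $\mathcal C_{\rm ran}\in ConsvTxt_{\rm rec}[A]$ iff $A$ is not 2-random.*

*Proof.* By Lemmas 3 and 11 we may argue with certificates for $rSupQ_{\rm rec}$.

First, let $A\in\bigcap_kU_k$ for some $K$-test. We approximate the test by clopen sets, as is done in the characterisation of 2-randomness by Kolmogorov complexity [14,3]. Run the enumeration of $U_k$ for $x$ steps, with $K$ replaced by its $x$-step approximation, and stop before the measure exceeds $2^{-k}$. Call the resulting clopen set $Q_{k,x}$. Each $[\sigma]$ enumerated into $U_k$ is included in $Q_{k,x}$ for all sufficiently large $x$.

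The sets $\bigcup\{Q_{k,\varphi_k(k)}\mid k>c,\ k\in K\}$, $c\in\mathbb N$, form an $\emptyset$-test. Fix $c$ such that $A$ avoids its $c$-th member. For all $k>c$, all $n$, and all prefixes $\sigma$ of $A$, enumerate

$$\big(\{a^kb^n\},\ \{a^kb^z\mid[\sigma]\subseteq Q_{k,x}\text{ for all }x\text{ with }n\le x\le z\}\big).$$

The second components are uniformly recursive in $k,n,\sigma$, and $L^*_k$ fits one of these certificates. If $E_{k,\varphi_k(k)}$ fitted one, then $n\le\varphi_k(k)$ and $A\in Q_{k,\varphi_k(k)}$, contrary to the choice of $c$. So they are sound. Add all certificates $(E,E)$ with $E$ finite, and one sound certificate for each $L^*_k$ with $k\le c$. The result is a sound and complete $A$-r. e. set.

Second, let $S^X$ be enumerated from $X$ by a fixed procedure, and let $S^A$ be sound and complete for $\mathcal C_{\rm ran}$. Define

$$U_k=\{X\mid L^*_k\text{ fits a member of }S^X\},$$
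$$O_{k,x}=\{X\mid D\subseteq E_{k,x}\text{ and }E_{k,x+1}\subseteq V\text{ for some }(D,V)\in S^X\}.$$

The sets $U_k$ are uniformly $K$-open and contain $A$. The sets $O_{k,x}$ are uniformly $\emptyset$-open. By soundness, $\varphi_k(k)=x$ implies $A\notin O_{k,x}$. By compactness, each clopen subset of $U_k$ is included in some $O_{k,x}$.

From a number $c$ and a clopen set $N$, compute an index $k(c,N)$ of the following program. On input $y$, it searches for a number $x$ and a clopen set $Q\subseteq O_{y,x}\setminus N$ with $\mu(Q)>2^{-c}$, and outputs $x$. Given $c$, run this $K$-recursive procedure, starting with $N=\emptyset$.

- Let $k=k(c,N)$.
- If $k\in K$, add to $N$ the set $Q$ found in the computation of $\varphi_k(k)$, and repeat.
  (\* Here $Q\subseteq O_{k,\varphi_k(k)}$, so $A$ stays outside $N$. \*)
- If $k\notin K$, put $J_c=U_k\setminus N$ and stop.

Each repetition increases $\mu(N)$ by more than $2^{-c}$, so the procedure stops. The sets $J_c$ are uniformly $K$-open and contain $A$. If $\mu(J_c)>2^{-c}$, then $J_c$ would have a clopen subset of measure above $2^{-c}$. This subset would lie in some $O_{k,x}\setminus N$, so $\varphi_k(k)$ would be defined, contrary to the stopping condition. Hence $(J_c)_{c\in\mathbb N}$ is a $K$-test, and $A$ is not 2-random. □

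There are 1-random oracles which compute only functions bounded by recursive ones, and no such oracle is 2-random, see [6]. By Theorem 13, an oracle can therefore help a conservative learner without supplying any fast-growing function.

## 7 Conclusions

We have characterised, for arbitrary oracles, when one is at least as helpful as another in three query models of Lange and Zilles, and thereby also in conservative inference and learning in the limit. The query models differ only in the complexity of the open sets in a frame and in the oracle available for enumerating a selector.

The parallel behaviour of superset and disjointness queries with respect to $K$ extends to all oracles below $\mathit{Tot}$, where uselessness amounts to being computable from $K$ and a 2-generic set. It fails one jump higher. Among 2-random oracles, the gap between the two kinds of queries is exactly the gap between weak 3-randomness and weak 4-randomness.

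Outside these two ranges, our description of the useless oracles is the condition of Corollary 6. We do not know whether that condition, taken over all oracles, coincides with a previously studied notion.
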